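# The imprecise Dirichlet process rank-sum test brackets the likelihood ratio test exactly when the prior strength is at least one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imprecise Dirichlet process (IDP) rank-sum test returns a lower and an upper posterior probability for the hypothesis $P(X\le Y)>1/2$. In simulations it was seen to agree with the Mann-Whitney-Wilcoxon test whenever it is determinate. We ask whether some classical test has this property for every data set. The Mann-Whitney-Wilcoxon test does not, but the nonparametric likelihood ratio test does. For prior strength $s\ge 1/2$, the normal probability of the signed likelihood root lies between the two IDP probabilities, for all sample sizes, data and thresholds. The constant $1/2$ cannot be lowered. The proof also gives universal Gaussian bounds for the distribution of any bounded Dirichlet process mean, and it reduces the nonconvex likelihood maximization to one scalar equation.

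## 1. Introduction

The estimation of $\theta=P(X\le Y)$ was among the first uses of the Dirichlet process (DP): Ferguson (1973) related its posterior mean to the Mann-Whitney statistic. Benavoli, Mangili, Ruggeri and Zaffalon (2014) built a test on this connection. Their imprecise DP (IDP) fixes the prior strength $s$ and leaves the normalized base measure free. It yields lower and upper posterior probabilities $\underline{\mathcal P}$ and $\overline{\mathcal P}$, and the test abstains when the two lead to different decisions.

Their interpretation of the test rests on an experimental finding. Whenever the IDP test reached a decision, the Mann-Whitney-Wilcoxon (MWW) test reached the same one. The IDP test thus looked like a classical test with a band of abstention around its critical value. For the MWW test this is false in general (Example 1). Is there a classical test for which it is a theorem, and how large must $s$ be?

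In this paper we answer both questions. Let $r(x)$ be the signed root of the nonparametric likelihood ratio statistic for $\theta=x$, and let $\Phi$ be the standard normal distribution function. We will show that
$$
\underline{\mathcal P}[\theta>x]\;\le\;\Phi(r(x))\;\le\;\overline{\mathcal P}[\theta>x]\tag{1}
$$
holds for all data and all $0<x<1$ if and only if $s\ge1/2$. There is no error term and no condition on the sample sizes.

Inequalities of this kind are known for linear functionals. For binary data and $s=1$, the one-sample analogue of (1) is the binomial inequality of Alfers and Dinges (1984) and Zubkov and Serov (2013). The closest result we know is that of Belomestny et al. (2023) on weighted sums of a Dirichlet vector. They add a unit pseudo-count and obtain Gaussian bounds up to factors $1\pm\varepsilon$, provided the extreme values already carry mass of order $\varepsilon^{-2}$. Our Theorem 1 removes the factors and the mass condition, and halves the pseudo-count. The finite-sample level of one-sample tests, settled for $s=1$ by Vlassis and Thomas (2026) and studied for related statistics by Zhu and Duchi (2026), is a different matter: (1) compares two procedures on each data set.

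The step from a mean to the bilinear functional $\theta$ needs the order structure of the problem, since for general kernels (1) fails for every $s$ (Example 2). It also needs the global solution of the two-sample likelihood problem (Owen, 2001, Sec. 11.4). That problem is nonconvex, and its computational difficulty was a motivation for the jackknife empirical likelihood of Jing, Yuan and Zhou (2009). We solve it in Theorem 2.

## 2. Dirichlet process

Let $\nu$ be a measure on $[0,1]$ with total mass $a\in(0,\infty)$, and let $M_\nu$ be the mean of a DP with base measure $\nu$. For $0<x<1$ put
$$
\kappa(t)=\int\log(1+t(y-x))\,\nu(dy),\qquad t\in J_x=\Big(-\frac1{1-x},\frac1x\Big).
$$
The identity of Cifarelli and Regazzini (1990), see also Lijoi and Regazzini (2004), states that
$$
E\,(1+t(M_\nu-x))^{-a}=e^{-\kappa(t)}.\tag{2}
$$
Its finite form, for $V\sim Dir(b_1,\dots,b_k)$, $b=\sum_j b_j$ and $c_j>0$, is
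$$
E\Big(\sum_jc_jV_j\Big)^{-b}=\prod_jc_j^{-b_j}.\tag{3}
$$
We write $T\in\mathcal M_a$ if $T$ is distributed as $M_\nu$ for some $\nu$ on $[0,1]$ of mass $a$. The following properties will be needed; Beta factors are always independent of what they multiply.

**(a)** If $T\in\mathcal M_a$, then $1-T\in\mathcal M_a$.

**(b)** If $\nu$ has mass $a$ and $B\sim Beta(a,q)$, then $BM_\nu$ is distributed as $M_{\nu+q\delta_0}$.

**(c)** If $T\in\mathcal M_a$ and $0<a'<a$, then $T\in\mathcal M_{a'}$.

**(d)** If $T\in\mathcal M_a$ and $B\sim Beta(b,q)$ with $b\ge a$, then $BT\in\mathcal M_a$.

The first two are standard. The last two follow from a theorem of Bondesson (1992), as shown in the Appendix, where all proofs are collected.

## 3. Prior ignorance about a mean

Define
$$
r_\nu(x)=\operatorname{sign}\Big(\int(y-x)\,\nu(dy)\Big)\sqrt{2\sup_{t\in J_x}\kappa(t)}.
$$
Suppose that $\nu$ is the counting measure of a sample from $[0,1]$. Then $r_\nu(x)$ is the signed root of the nonparametric likelihood ratio statistic for the mean, by the duality in Honda and Takemura (2010). The extreme IDP posteriors of the mean are the laws of $M_{\nu+s\delta_0}$ and $M_{\nu+s\delta_1}$.

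**Theorem 1.** *For every finite nonzero measure $\nu$ on $[0,1]$, every $0<x<1$ and every $s\ge1/2$,*
$$
P(M_{\nu+s\delta_0}>x)\le\Phi(r_\nu(x))\le P(M_{\nu+s\delta_1}>x).
$$

The proof starts from the saddlepoint inversion integral used by Lugannani and Rice (1980). Instead of expanding it, we compare it with its Gaussian counterpart at each point of the path of steepest descent. It will be important that $\nu$ need not be a counting measure.

## 4. An application to hypothesis testing

### 4.1. IDP model for $P(X\le Y)$

Given samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, put $h_{ij}=I_{\{X_i\le Y_j\}}$ and $\hat\theta=\sum_{i,j} h_{ij}/(mn)$. Let $W$ and $V$ be independent and uniform on the simplices with $m$ and $n$ coordinates. The Bayesian bootstrap posterior of $\theta$ is the law of
$$
\theta_*=\sum_{i,j}h_{ij}W_iV_j .
$$
By Theorem 3 and Corollary 1 of Benavoli et al. (2014), $\underline{\mathcal P}[\theta>x]=P(\underline\theta>x)$ and $\overline{\mathcal P}[\theta>x]=P(\overline\theta>x)$, where
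$$
\underline\theta=B_1B_2\,\theta_*,\qquad \overline\theta=1-B_1B_2(1-\theta_*),\tag{4}
$$
with independent $B_1\sim Beta(m,s)$ and $B_2\sim Beta(n,s)$. At level $\gamma$, the IDP test declares $\theta>1/2$ if $\underline{\mathcal P}[\theta>1/2]>1-\gamma$. It takes the opposite decision if $\overline{\mathcal P}[\theta>1/2]\le1-\gamma$, and is indeterminate otherwise.

*Example 1.* Let $m=n$. Place $k=\lfloor n/2+u\sqrt n\rfloor$ of the $X_i$ below all the $Y_j$ and the rest above them. Then $\theta_*\sim Beta(k,n-k)$, so for any fixed $s$ both IDP probabilities of $\theta>1/2$ tend to $\Phi(2u)$. The standardized MWW statistic tends to $\sqrt6\,u$. Given $\gamma<1/2$, choose $u$ with $2u<\Phi^{-1}(1-\gamma)<\sqrt6\,u$. For large $n$ the IDP test is determinate and contradicts the MWW test.

Label the second sample so that $Y_1\ge\dots\ge Y_n$. Then $h_{ij}=I_{\{j\le\lambda_i\}}$, with $\lambda_i=\#\{j:X_i\le Y_j\}$. We call a matrix a *staircase* if it has this form after a permutation of its columns. The next lemma is only a tool. It is a short consequence of (a)–(d), and no novelty is claimed for it.

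**Lemma 1.** *For every $m\times n$ staircase matrix, $\theta_*\in\mathcal M_{\min(m,n)}$.*

### 4.2. Likelihood ratio for $P(X\le Y)$

Let $R(x)$ be the largest likelihood among all pairs of distributions with $\theta=x$, divided by the likelihood of the empirical pair. In terms of the masses given to the observations,
$$
R(x)=\max\ \prod_i(mw_i)\prod_j(nv_j),\tag{5}
$$
where $w,v\ge0$ satisfy
$$
\sum_i w_i\le1,\qquad\sum_j v_j\le1,\qquad\sum_{i,j} h_{ij}w_iv_j\le x,\qquad\sum_{i,j}(1-h_{ij})w_iv_j\le1-x.\tag{6}
$$
Indeed, (6) says exactly that the remaining mass can be placed so that $\theta=x$. When the maximizer leaves no remaining mass, $R(x)$ is Owen's two-sample empirical likelihood ratio. Put
$$
r(x)=\operatorname{sign}(\hat\theta-x)\sqrt{-2\log R(x)}.
$$
With the usual normal calibration, the one-sided likelihood ratio test declares $\theta>1/2$ when $\Phi(r(1/2))>1-\gamma$.

Two operations preserve staircases. Transposing $h$ exchanges $m$ and $n$, and leaves $r$ and the laws in (4) unchanged. Replacing $h$ by $1-h$ turns $r(x)$ into $-r(1-x)$ and $\underline\theta$ into $1-\overline\theta$. It is therefore enough to solve (5) for $m\le n$ and $x>\hat\theta$. With $0^0=1$, define
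$$
d_j=j+\#\{i:X_i\le Y_j\},\qquad z_0=\max_jd_j\ge n,\qquad g(k)=\max_{0\le\xi\le1}\xi(1-\xi)^k=\frac{k^k}{(k+1)^{k+1}}.
$$

**Theorem 2.** *Let $m\le n$ and $\hat\theta<x<1$. Then*
$$
R(x)=\min_{z\ge z_0,\ 0<\rho\le1}\ \frac{n^n(1-\rho x)^m}{\rho^n(1-\rho)^{z-n}}\prod_{j=1}^ng(z-d_j).\tag{7}
$$
*Put $p_k=\prod_{j\le k}\frac{z-d_j}{z-d_j+1}$ and $\rho=1-p_n$. Take for $z$ any root $z>z_0$ of*
$$
(1-\rho x)\sum_{i=1}^m\frac1{p_{\lambda_i}}=m.\tag{8}
$$
*If there is no such root, then $z_0=n$, and we take $z=n$. This pair $(z,\rho)$ attains the minimum in (7), and the maximum in (5) is attained at*
$$
w_i=\frac{1-\rho x}{m\,p_{\lambda_i}},\qquad v_j=\frac{p_{j-1}-p_j}{\rho}.\tag{9}
$$

After sorting, one evaluation of (8) takes $O(m+n)$ operations.

### 4.3. Agreement of the two tests

The likelihood ratio is linked to the posterior through the transform (2).

**Lemma 2.** *Let $m\le n$, and let $T=B\theta_*$ with $B\sim Beta(n,1/2)$.*

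*(i) For $0<x<1$ and $0\le t<1/x$,*
$$
E(1+t(T-x))^{-m}\ \ge\ E(1+t(\theta_*-x))^{-m}\ \ge\ R(x).
$$
*(ii) For $\hat\theta<x<1$,* $\ \inf_{t\in J_x}E(1+t(T-x))^{-m}\le R(x)$.

The two prior masses play different roles. That of the larger sample is used in Lemma 2(ii), and that of the smaller sample in Theorem 1. Together they give the main result.

**Theorem 3.** *Let $s\ge1/2$. For all $m,n\ge1$, all data and all $0<x<1$,*
$$
\underline{\mathcal P}[\theta>x]\le\Phi(r(x))\le\overline{\mathcal P}[\theta>x].
$$

Three consequences are immediate.

**Corollary 1.** *Let $s\ge1/2$.*

1. *At every level, whenever the IDP test is determinate, the likelihood ratio test takes the same decision.*
2. *For $\gamma<1/2$, the likelihood ratio interval $\{x:|r(x)|\le\Phi^{-1}(1-\gamma)\}$ is contained in the IDP credible interval $\{x:\underline{\mathcal P}[\theta>x]\le1-\gamma,\ \overline{\mathcal P}[\theta>x]\ge\gamma\}$.*
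3. *The posterior $\mathcal P$ of any independent pair of DP priors of strength at most $s$, and that of the Bayesian bootstrap, satisfy*
$$
\big|\mathcal P[\theta>x]-\Phi(r(x))\big|\le\overline{\mathcal P}[\theta>x]-\underline{\mathcal P}[\theta>x].
$$

Thus the imprecision of the IDP, introduced to measure sensitivity to the prior, also bounds the error of a normal approximation to the posterior in every finite sample.

Definitions (4)–(6) make sense for any zero-one matrix, but Theorem 3 does not extend to all of them.

*Example 2.* Let $h$ be the $n\times n$ identity matrix and $x=n^{-1}-n^{-3/2}$. The inequality of arithmetic and geometric means (AM–GM) gives
$$
1-\Phi(r(x))\le R(x)\le(nx)^n\le e^{-\sqrt n}.
$$
On the other hand, $\overline\theta\le x$ whenever $1-B_1$ and $1-B_2$ are at most $n^{-3/2}$ and $\theta_*\le n^{-1}-3n^{-3/2}$. These three events are independent, and the first two have probability of order $n^{-s/2}$. Writing $W,V$ as normalized exponentials shows that $\sqrt n(n\theta_*-1)$ is asymptotically standard normal. Hence $1-\overline{\mathcal P}[\theta>x]$ is at least of order $n^{-s}$, and (1) fails for large $n$, whatever $s$ is.

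### 4.4. Choice of the prior strength $s$

The value $1/2$ is sharp, even at the single threshold used by the test. In balanced designs, one direction of the agreement needs only half as much.

**Theorem 4.** *Consider the statement: at every level $\gamma\le1/2$ and for all data, if the IDP test declares $\theta>1/2$, then so does the likelihood ratio test.*

*(i) It holds for all $m,n$ if and only if $s\ge1/2$.*

*(ii) It holds for all $m=n$ if and only if $s\ge1/4$.*

Benavoli et al. (2014) recommend $s=\sqrt2-1$, which lies between these constants. With that value and equal sample sizes, the likelihood ratio test confirms every IDP declaration that $\theta>1/2$. A small increase, to $s=1/2$, gives agreement in both directions for every design. The counterexamples in Theorem 4 use very small levels, and we do not determine the best constant at a fixed level.

### 4.5. Managing ties

The proofs use only the staircase form of $h$. They therefore cover both $P(X\le Y)$ and $P(X<Y)$, with arbitrary ties within and between the samples. They do not cover the convention that gives weight $1/2$ to a tie between the samples.

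## 5. Conclusions

For $s\ge1/2$, the IDP rank-sum test is the nonparametric likelihood ratio test with a region of abstention added, and no smaller prior strength has this property. This gives an exact form to the agreement between the IDP and classical testing, together with a nonasymptotic criterion for choosing $s$. It remains open whether (1) holds for $s\ge1/4$ in balanced designs, and whether it extends to ties with weight $1/2$.

## 6. Appendix

*Proof of properties (c) and (d):* A generalized gamma convolution (GGC) is a law on $[0,\infty)$ with Laplace transform $\exp\{-\alpha\xi-\int\log(1+\xi/u)\,U(du)\}$, where $\alpha\ge0$ and $U$ is a nonnegative measure on $(0,\infty)$. We use the following result (Bondesson, 1992, Theorem 6.2.4): if $f$ is a GGC density, $q\ge0$ and $u^{-q}f(u)$ is integrable, then $u^{-q}f(u)$ is proportional to a GGC density.

Let $T\in\mathcal M_a$. The function $u^{a-1}Ee^{-u(1+T)}$ has Laplace transform $\Gamma(a)E(\xi+1+T)^{-a}$. By (2), it is proportional to a GGC density. So is $u^{a'-1}Ee^{-u(1+T)}$, and therefore
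$$
-\frac d{d\xi}\log E(\xi+1+T)^{-a'}=\alpha+\int\frac{U(du)}{\xi+u}.
$$
Letting $\xi\to\infty$ shows that $\alpha=0$ and that $U$ has mass $a'$. The left side continues analytically across the real axis outside $[-2,-1]$, with real values. By Stieltjes inversion, $U$ is carried by $[1,2]$. After integration, $T$ satisfies (2) with exponent $a'$ and with $U$ shifted to $[0,1]$. This identity determines all moments, which proves (c).

For (d), let $B'\sim Beta(a,b+q-a)$. Comparison of power series, followed by analytic continuation, gives
$$
E(1+tBT)^{-a}=E(1+tB'T)^{-b},\qquad t>-1.
$$
By (b) and (c), $B'T\in\mathcal M_{b+q}\subset\mathcal M_b$. So the right side equals $\exp\{-\int\log(1+ty)\,\nu'(dy)\}$ for some $\nu'$ on $[0,1]$. The left side is at least $(1+t)^{-a}$ for $t>0$, and letting $t\to\infty$ gives $\nu'((0,1])\le a$. Changing the atom of $\nu'$ at zero so that its total mass is $a$ proves (d). ∎

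*Proof of Theorem 1:* By (b), $M_{\nu+s\delta_0}$ decreases stochastically in $s$ and has no atom in $(0,1)$. Using also the reflection $y\mapsto1-y$, it suffices to prove the left inequality for $s=1/2$.

We may assume that $\nu$ has finite support, charges both $0$ and $1$, and has $\int(y-x)\,d\nu\ne0$. To see this, first add masses at most $\varepsilon$ at $0$ and $1$. The resulting functions $\kappa_\varepsilon$ converge pointwise to $\kappa$ and satisfy $\kappa_\varepsilon\le\kappa+C\varepsilon$, so their suprema converge. Then discretize. Suprema converge again, because the functions are concave and the limit now has an interior maximum. In both steps the Dirichlet means converge in law, by (2).

Change variable to $u=y/x-1\ge-1$ and rescale $t$, so that
$$
\kappa(t)=\int\log(1+tu)\,\nu(du),\qquad t\in J=(-x/(1-x),1).
$$
This strictly concave function has an interior maximizer $\hat t\ne0$, with the same sign as $r=r_\nu(x)$. Its maximum is $I=r^2/2>0$.

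Let $\mathcal G$ be a gamma process with shape measure $\nu+\frac12\delta_{-1}$, and put $S=\int u\,d\mathcal G$. We must show that $P(S\le0)\ge\Phi(-r)$. Since $Ee^{-tS}=e^{-\kappa(t)}(1-t)^{-1/2}$, Laplace inversion gives
$$
P(S\le0)=I_{\{r<0\}}+\frac1\pi\operatorname{Im}\int_{\hat t}^{\hat t+i\infty}e^{-\kappa(t)}\frac{dt}{t\sqrt{1-t}}.\tag{10}
$$
All branches are principal.

We first deform the path. For $\operatorname{Im}t>0$,
$$
\operatorname{Im}\kappa'(t)=-\operatorname{Im}t\int\frac{u^2}{|1+tu|^2}\,\nu(du)<0.
$$
On each line $\operatorname{Im}t=\eta>0$, the function $\operatorname{Im}\kappa$ therefore decreases strictly from $\pi\nu(u>0)$ to $-\pi\nu(u<0)$. It has a unique zero $t(\eta)$, which is smooth in $\eta$. Since $\kappa'$ changes sign at $\hat t$, we have $t(\eta)\to\hat t$ as $\eta\downarrow0$. The real function $\ell(\eta)=\kappa(t(\eta))$ satisfies $1=\ell'(\eta)\operatorname{Im}(1/\kappa')$, so it increases from $I$ to $\infty$.

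Cauchy's theorem moves the path in (10) to this curve. The horizontal connecting segments contribute nothing in the limit, because the integrand is analytic at $\hat t$ and is $O(|t|^{-3/2})$ at infinity.

In the upper half-plane define
$$
\vartheta(t)=\arg\frac{1-\sqrt{1-t}}{1+\sqrt{1-t}}\in(0,\pi).
$$
Direct calculation gives
$$
d\vartheta=\operatorname{Im}\frac{dt}{t\sqrt{1-t}},\qquad\cos\vartheta=\frac{1-|1-t|}{|t|}.\tag{11}
$$
The limit of $\vartheta$ at $\hat t$ is $\vartheta_0=\pi I_{\{r<0\}}$. Parametrizing the curve by $\ell$ and integrating by parts, we obtain
$$
P(S\le0)=I_{\{r<0\}}+\frac1\pi\int_I^\infty(\vartheta-\vartheta_0)\,e^{-\ell}\,d\ell.
$$
Polar coordinates for a standard normal pair give
$$
\Phi(-r)=I_{\{r<0\}}+\frac1\pi\int_I^\infty\Big(\arccos\frac r{\sqrt{2\ell}}-\vartheta_0\Big)e^{-\ell}\,d\ell.
$$
It is thus enough to show that, at each point $t$ of the curve,
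$$
c\sqrt{2\ell}\le r,\qquad\text{where }c=\cos\vartheta(t).\tag{12}
$$

For $\tau\in J$, choose the complex number $\omega$ with $\operatorname{Re}\omega=c^2$ and $\operatorname{Re}(\omega t)=\tau$. For $-1\le u\le1/x-1$ put
$$
f(u)=\operatorname{Re}[\omega\log(1+tu)]-\log(1+\tau u).
$$
Then $f(0)=0$. Since $\kappa(t)=\ell$ is real, $\int f\,d\nu=c^2\ell-\kappa(\tau)$. Squaring the relation $|1-t|=1-c|t|$ from (11) gives $2\operatorname{Re}t=2c|t|+(1-c^2)|t|^2$. Hence
$$
f'(u)=\frac{\tau+c^2|t|^2u}{|1+tu|^2}-\frac\tau{1+\tau u}
=\frac{u\,\big[(\tau-c|t|)^2-\tau(1-c^2)|t|^2(1+u)\big]}{|1+tu|^2(1+\tau u)}.
$$
There are three cases.

- If $c>0$, take $\tau=c|t|=1-|1-t|\in(0,1)$. The bracket is nonpositive, so $f\le0$ and $0<c^2\ell\le\kappa(\tau)\le I$. Positivity of $\kappa(\tau)$ forces $r>0$, and (12) follows.
- If $c\le0$ and $r>0$, then (12) is trivial.
- If $c\le0$ and $r<0$, take $\tau=\hat t<0$. The bracket is nonnegative, so $f\ge0$ and $c^2\ell\ge I$. This is again (12). ∎

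*Proof of Lemma 1:* We use induction on $m+n$. A staircase has a column of zeros or a row of ones. The second case reduces to the first by passing to the transpose of $1-h$ and using (a).

Suppose then that a column vanishes. If $n=1$, then $\theta_*=0$, which belongs to every class $\mathcal M_a$. Otherwise $\theta_*=B\theta'_*$, where $B\sim Beta(n-1,1)$ and $\theta'_*$ is the corresponding variable with that column deleted. The two factors are independent, and $\theta'_*\in\mathcal M_{\min(m,n-1)}$ by induction. If $n\le m$, property (b) gives $\theta_*\in\mathcal M_n$. If $n>m$, property (d) gives $\theta_*\in\mathcal M_m$. ∎

*Proof of Theorem 2:* Let $w,v>0$ satisfy (6), and fix $z\ge z_0$ and $0<\rho<1$. Put
$$
P_k=1-\rho+\rho\sum_{j>k}v_j,\qquad\xi_j=1-P_j/P_{j-1}.
$$
By (6), $\sum_iw_iP_{\lambda_i}\le1-\rho x$. So AM–GM gives
$$
\prod_i(mw_i)\le\frac{(1-\rho x)^m}{\prod_iP_{\lambda_i}}.\tag{13}
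$$
We have $\rho v_j=\xi_jP_{j-1}$, $P_n=1-\rho$ and $\#\{i:\lambda_i\ge j\}=d_j-j$. Therefore
$$
\frac{(1-\rho)^{z-n}\prod_j(\rho v_j)}{\prod_iP_{\lambda_i}}
=P_0^{\,z-m}\prod_j\xi_j(1-\xi_j)^{z-d_j}\le\prod_jg(z-d_j),\tag{14}
$$
because $P_0\le1$ and $z\ge m$. Together, (13) and (14) show that $R(x)$ is at most the expression in (7). The case $\rho=1$ follows by a limit.

To obtain equality, put
$$
x(z)=\frac1\rho\Big(1-\frac m{\sum_i1/p_{\lambda_i}}\Big),\qquad z>z_0,
$$
with $p_k$ and $\rho$ as in the statement. Equation (8) reads $x(z)=x$. The weights (9), with $x(z)$ in place of $x$, are probability vectors with $\sum h_{ij}w_iv_j=x(z)$. They become uniform as $z\to\infty$, so $x(z)\to\hat\theta$.

If (8) has a root, the weights (9) are therefore feasible. They satisfy $P_k=p_k$, $P_0=1$ and $\xi_j=1/(z-d_j+1)$, and all the products $w_iP_{\lambda_i}$ equal $(1-\rho x)/m$. So equality holds in (13) and (14).

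If there is no root, then $x(z)<x<1$ for all $z>z_0$. As $z\downarrow z_0$ we have $\rho\to1$, so no $p_{\lambda_i}$ can tend to zero. Hence $d_j=z_0$ is possible only for $j>\max_i\lambda_i$, where $d_j=j$. This forces $z_0=n$. At $z=n$ and $\rho=1$, the weights (9) satisfy $\sum w_i\le1$, $\sum v_j=1$ and $\sum(1-h_{ij})w_iv_j=1-x$. They are thus feasible, and equality again holds in (13) and (14). ∎

*Proof of Lemma 2:* We first record a consequence of (3). Let $D\sim Dir(b_1,\dots,b_k)$ with $b=\sum b_j\ge m$. Let $c_j>0$ and $v_j\ge0$ satisfy $\sum v_j\le1$ and $\sum c_jv_j\le1$. Then
$$
E\Big(\sum_jc_jD_j\Big)^{-m}\ge\prod_j\Big(\frac{bv_j}{b_j}\Big)^{b_j}.\tag{15}
$$
Indeed, put $c'_j=1-m/b+(m/b)c_j$. Since $L^{m/b}\le1-m/b+(m/b)L$ for $L>0$, the left side is at least $E(\sum c_j'D_j)^{-b}=\prod (c_j')^{-b_j}$. As $\sum c'_jv_j\le1$, weighted AM–GM gives (15).

(i) The first inequality holds because $T\le\theta_*$. For the second, let $w,v$ attain (5). Put $a_{ij}=1+t(h_{ij}-x)>0$ and $c_j=\sum_iw_ia_{ij}$. By (6),
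$$
\sum_jc_jv_j=(1-tx)\sum_iw_i\sum_jv_j+t\sum_{i,j}h_{ij}w_iv_j\le1.
$$
Applying (3) to $W$, then AM–GM, and then (15) to $V$, we get
$$
E(1+t(\theta_*-x))^{-m}=E\prod_i\Big(\sum_ja_{ij}V_j\Big)^{-1}\ge\prod_i(mw_i)\;E\Big(\sum_jc_jV_j\Big)^{-m}\ge R(x).
$$

(ii) Let $(z,\rho)$ be the minimizer given by Theorem 2. Take an independent $Q\sim Beta(n+\frac12,z-n)$, with $Q=1$ if $z=n$. Put
$$
\varphi(y)=E(1-Qy)^{-m},\qquad0\le y<1.
$$
We claim that
$$
E\varphi(T)\le R(x)\,\varphi(x).\tag{16}
$$

The vector $(QBV_1,\dots,QBV_n,1-QB)$ has law $Dir(1,\dots,1,z-n+\frac12)$. By stick-breaking,
$$
1-QB\sum_{j\le k}V_j=\prod_{j\le k}C_j,
$$
with independent $C_j\sim Beta(z+\frac12-j,1)$. Applying (3) to $W$ gives
$$
E\varphi(T)=E\prod_jC_j^{-(d_j-j)}=\prod_j\frac{z-j+\frac12}{z-d_j+\frac12}.
$$
The function $(k+\frac12)g(k)$ decreases on $[0,\infty)$, since its logarithmic derivative is $(k+\frac12)^{-1}-\log(1+1/k)<0$. Moreover $\prod_jg(z-j)=(z-n)^{z-n}/z^z$. Therefore, by (7),
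$$
E\varphi(T)\le\prod_j\frac{g(z-d_j)}{g(z-j)}
=R(x)\,(1-\rho x)^{-m}\Big(\frac{z\rho}n\Big)^n\Big(\frac{z(1-\rho)}{z-n}\Big)^{z-n}.\tag{17}
$$
If $z=n$, then $\rho=1$, the last factor is read as $1$, and (17) is (16). If $z>n$, replacing $Q$ by the stochastically smaller $Beta(n,z-n)$ variable can only decrease $\varphi(x)$. Apply (15) with
$$
(b_1,b_2)=(n,z-n),\qquad(v_1,v_2)=(\rho,1-\rho),\qquad(c_1,c_2)=\frac{(1-x,\ 1)}{1-\rho x}.
$$
It shows that the factor multiplying $R(x)$ in (17) is at most $\varphi(x)$. This proves (16).

Finally, let $\tilde E$ be expectation under the law of $Q$ reweighted by $(1-Qx)^{-m}/\varphi(x)$. Put $t=-\tilde E[Q/(1-Qx)]\in[-1/(1-x),0)$. By Jensen's inequality,
$$
\frac{\varphi(y)}{\varphi(x)}=\tilde E\Big(1-\frac{Q(y-x)}{1-Qx}\Big)^{-m}\ge(1+t(y-x))^{-m}.
$$
Since $T<1$ almost surely, (16) gives $E(1+t(T-x))^{-m}\le R(x)$. If $t$ is the endpoint of $J_x$, convexity in $t$ gives the same bound for the infimum over $J_x$. ∎

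*Proof of Theorem 3:* The variables in (4) are stochastically monotone in $s$ and have no atoms in $(0,1)$. By the symmetries of Section 4.2, it suffices to prove the left inequality for $m\le n$ and $s=1/2$.

Put $T=B_2\theta_*$. By Lemma 1 and (d), $T$ is distributed as $M_\nu$ for some $\nu$ of mass $m$. By (b), $\underline\theta=B_1T$ is distributed as $M_{\nu+\delta_0/2}$. Theorem 1 gives
$$
\underline{\mathcal P}[\theta>x]\le\Phi(r_\nu(x)).
$$
It remains to show that $r_\nu(x)\le r(x)$. By (2), $\kappa(t)=-\log E(1+t(T-x))^{-m}$, and $r_\nu(x)$ has the sign of $ET-x$. Note that $ET\le\hat\theta$.

- If $x<ET$, the supremum of the concave function $\kappa$ may be taken over $t\ge0$. Lemma 2(i) gives $r_\nu(x)\le r(x)$.
- If $ET\le x\le\hat\theta$, then $r_\nu(x)\le0\le r(x)$.
- If $x>\hat\theta$, both roots are nonpositive, and Lemma 2(ii) gives $|r_\nu(x)|\ge|r(x)|$. ∎

*Proof of Theorem 4:* Sufficiency in (i) follows from Theorem 3. For (ii), let $m=n$ and $s\ge1/4$. Then $B_1B_2$ is stochastically smaller than the product of independent $Beta(n,\frac14)$ and $Beta(n+\frac14,\frac14)$ variables, which is $Beta(n,\frac12)$. By Lemma 1, $\theta_*$ is distributed as $M_\nu$ with $\nu$ of mass $n$. Theorem 1 gives $\underline{\mathcal P}[\theta>x]\le\Phi(r_\nu(x))$. If $r_\nu(x)>0$, then $x<\hat\theta$, and Lemma 2(i) gives $r_\nu(x)\le r(x)$. Hence
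$$
\underline{\mathcal P}[\theta>x]\le\max\{1/2,\ \Phi(r(x))\},
$$
which proves sufficiency.

For necessity, let $0<s<1/2$ and $m\le n$, and let every $X_i$ be smaller than every $Y_j$. Then $\underline\theta=B_1B_2$, and (5) gives $R(1/2)=2^{-m}$. Thus
$$
1-\Phi(r(1/2))\sim\frac{2^{-m}}{\sqrt{4\pi m\log2}}\qquad(m\to\infty).\tag{18}
$$
The density of $-\log B_1$ is
$$
\frac{\Gamma(m+s)}{\Gamma(m)\Gamma(s)}\,e^{-mu}(1-e^{-u})^{s-1}\le C_s\,m^su^{s-1}e^{-(m-1)u}.
$$
Integrating over $u\ge\log2$ gives $P(B_1\le1/2)=O(m^{s-1}2^{-m})$, which is smaller than (18) for large $m$. Fix such an $m$ and let $n\to\infty$, so that $B_2\to1$ in probability. For large $n$ we obtain
$$
\underline{\mathcal P}[\theta>1/2]>\Phi(r(1/2))>1/2.\tag{19}
$$
If $m=n$, convolving the density bound with itself gives $P(B_1B_2\le1/2)=O(m^{2s-1}2^{-m})$. So (19) holds for large $m$ when $s<1/4$. In either case, choose $1-\gamma$ strictly between the first two quantities in (19). The IDP test then declares $\theta>1/2$, and the likelihood ratio test does not. ∎
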